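# THE OPTIMAL TIME EXPONENT OF THE NESTED BOTTLENECK METRIC ON EUCLIDEAN GRAPHS UNDER SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Nested Centered Distributions of orders $h\le n$ are invariants of straight-line graphs on $m$ unordered vertices in $\mathbb R^n$. Their Lipschitz continuous Nested Bottleneck Metric was known to be computable in time $m^{2h+1.5}$, up to logarithmic factors. We prove that the optimal exponent is exactly $2h+1$ for all fixed $n\ge2$ and $1\le h\le n$, assuming the randomized Strong Exponential Time Hypothesis (SETH). The lower bound holds for approximations within any factor below 2, even for two nearly identical drawings of one graph in a plane. Point clouds force exponents arbitrarily close to $2h+1$ when the fixed dimension is large enough compared with $h$. If $h=n$ is part of the input, these approximations become PSPACE-hard for graphs, even on instances whose rigid equivalence can be tested in polynomial time.

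## 1 MOTIVATIONS, THE EXPONENT PROBLEM, AND CONTRIBUTIONS

A molecule can be modeled by a *Euclidean graph* $G\subset\mathbb R^n$, whose $m$ unordered vertices are distinct points and whose edges are straight segments that may cross. Measured coordinates are inexact, so an invariant of such graphs needs a metric that tolerates noise.

The paper *Complete and Lipschitz continuous invariants of graphs under geometric isomorphism in $\mathbb R^n$*, cited below as [NCD], introduced the Nested Centered Distributions $\mathrm{NCD}(G;h)$ for $h\le n$. Its Theorem 4.7 states that the order $h=n$ is complete under rigid motion. It also states that the *Nested Bottleneck Metric*
$$\mathrm{NBM}_h(G,F)=\mathrm{NBM}(\mathrm{NCD}(G;h),\mathrm{NCD}(F;h))$$
is Lipschitz continuous and computable in time $O(m^{2h+1.5}\log^{h+1}m)$.

Section 5 of [NCD] names this time as the limitation of the method. By comparison, equality of two invariants can be tested in time $O(m^{h+1}\log m)$ by sorting them level by level. In $\mathbb R^3$, this leaves a gap between the exponent 4 for exact data and 7.5 for noisy data. One might hope to close the gap by using the low dimension, by accepting an approximation, or by comparing only near-duplicates.

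**Problem 1.1** (cost of the nested metric).

*(a) For fixed $h\le n$, find the infimum of all $a$ such that $\mathrm{NBM}_h$ can be computed, or closely approximated, in time $O(m^a)$.*

*(b) Can $\mathrm{NBM}_n$ be closely approximated in time polynomial in both $m$ and $n$?* ∎

**The main contribution** is a lower bound that settles Problem 1.1 for all $n\ge2$ and all approximation factors below 2, under standard hypotheses. The answer to (a) is $2h+1$ under SETH (Theorem 4.5). The answer to (b) is negative unless $\mathrm P=\mathrm{PSPACE}$ (Theorem 4.6). Both answers come from one construction, which makes NBM evaluate a game on an arbitrary Boolean formula. The matching upper bound in (a) only requires inserting a known faster matching algorithm into the algorithm of [NCD].

## 2 PAST WORK ON MATCHING METRICS, GAMES, AND LOWER BOUNDS

**Continuous invariants.** Polynomial-time Lipschitz metrics on complete invariants were developed for point clouds by Widdowson & Kurlin (2023) and Kurlin (2027), and for graphs in [NCD]. We know of no earlier lower bound for NBM beyond the input size. Hardness is known for other distances, such as the geometric graph distance, see Kurlin et al. (2026). That distance optimizes over one global correspondence, while NBM is polynomial-time computable for each fixed dimension.

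**Bottleneck matching.** The exponent in [NCD] comes from the roughly $m^{1.5}$ time of Efrat et al. (2001). Cabello et al. (2023, Corollary 12 and the paragraph after it) improved this bound as follows. For any fixed dimension and $\varepsilon>0$, the $L_\infty$ bottleneck distance between two sets of $m$ points can be computed in time $O(m^{1+\varepsilon})$ with high probability.

**Bijective games.** NBM is the value of a quantitative, bounded-round version of the game of Hella (1996). The exact game with unlimited rounds characterizes Weisfeiler–Leman equivalence. That equivalence is P-complete for a fixed number of pebbles (Grohe, 1999) and was recently shown EXPTIME-complete for a variable number (OpenAI, 2026; arXiv:2612.37711). Pezzoli (1998) proved PSPACE-completeness for ordinary Ehrenfeucht–Fraïssé games. These results concern abstract structures, while exact comparison of graphs drawn in a plane is easy.

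Our vertices are local assignments moved by translations, an idea of Cai et al. (1992). Restricting the allowed images of vertices goes back to Lubiw (1981). Our delaying strategy is the usual one for the pigeonhole principle, see Pudlák (2000).

**Conditional lower bounds.** We use the randomized form of SETH (Impagliazzo & Paturi, 2001): there is no $\gamma>0$ such that, for every $k$, a bounded-error algorithm solves $k$-SAT on $N$ variables in time $O(2^{(1-\gamma)N})$. Splitting the variables into groups and listing their assignments follows Williams (2005). Abboud et al. (2016) based lower bounds for string distances on general formulas and branching programs, and our reduction also accepts general formulas. The representation of formulas by series-parallel networks is due to Shannon (1938).

## 3 TWO GAMES: ON EUCLIDEAN GRAPHS AND ON FORMULAS

Let $O(G)$ be the center of mass of the vertices of $G$. The *signed distance* $d_G(p,q)$ is $|p-q|$ if $pq$ is an edge, and $-|p-q|$ otherwise. The center has no edges. The next definition unfolds Definitions 4.3–4.5 of [NCD].

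**Definition 3.1** (Nested Bottleneck Metric). *Let $G,F\subset\mathbb R^n$ have $m>h$ vertices each. Take sequences $A=(p_1,\dots,p_h)$ and $B=(q_1,\dots,q_h)$ of distinct vertices of $G$ and $F$, and put $p_0=O(G)$, $q_0=O(F)$. Their distance $\mu(A,B)$ is the maximum of the three terms*
$$\max_{0\le i<j\le h}|d_G(p_i,p_j)-d_F(q_i,q_j)|,\qquad \min_\beta\ \max_{v,\ 0\le i\le h}|d_G(p_i,v)-d_F(q_i,\beta(v))|,\qquad \mathrm{St}(A,B),$$
*where $\beta$ runs over all bijections $V(G)-A\to V(F)-B$.*

*The strength term $\mathrm{St}$ is zero for $h<n$. For $h=n$, it equals $\frac2{\lambda_n}|\mathrm{sign}(A)\sigma(A)-\mathrm{sign}(B)\sigma(B)|$. Here $\lambda_n>0$ is a constant and $\mathrm{sign}(A)$ is the sign of $\det(p_1-p_0,\dots,p_n-p_0)$. The strength $\sigma(A)$ is the squared volume of the simplex $p_0,\dots,p_n$ divided by the $(2n-1)$-st power of half the sum of its edge lengths.*

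*For shorter sequences of equal length, put $\mu(A,B)=\min_\beta\max_v\mu((A,v),(B,\beta(v)))$. Then $\mathrm{NBM}_h(G,F)=\mu(\emptyset,\emptyset)$.* ∎

This recursion is the value of the following *graph game*. In each of $h$ rounds, Duplicator offers a bijection between the unpebbled vertices, and Spoiler pebbles one of its pairs. Duplicator then offers a *final bijection* and pays the largest discrepancy in Definition 3.1. The final bijection is tested only against the pebbles and the center.

**Definition 3.2** (formula game). *Fix $h,t\ge1$ and $Q\ge2$. Consider blocks $x_1,y_1,\dots,x_h,y_h\in\mathbb Z_Q^t$. Let $\Phi=\Phi_1\vee\dots\vee\Phi_M$, where each subformula has binary gates $\wedge,\vee$ and at most $s$ leaves. Each leaf tests one digit, and has the form $x_{ij}\in P$ or $y_{ij}\in P$ for a subset $P\subseteq\mathbb Z_Q$.*

*The game has $h$ rounds. In each round, Spoiler names an unused index $i$, and Duplicator names a permutation $\pi$ of $\mathbb Z_Q^t$. Spoiler then chooses $x_i$, which fixes $y_i=\pi(x_i)$. Duplicator wins if $\Phi$ is true at the end.* ∎

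Although Spoiler chooses $x_i$, a counting argument can hand both blocks to Duplicator.

**Example 3.3** (one round encodes two choices). *Let $E_x,E_y\subset\mathbb Z_Q^t$ satisfy $|E_x|+|E_y|=Q^t+1$. Every permutation sends some element of $E_x$ into $E_y$. Conversely, any pair $(x,y)\in E_x\times E_y$ is the only such pair for some permutation. Indeed, send $x$ to $y$, send $E_x-\{x\}$ onto the complement of $E_y$, and send the complement of $E_x$ onto $E_y-\{y\}$.* ∎

## 4 MATCHING UPPER AND LOWER BOUNDS FOR THE NESTED METRIC

Example 3.3 will account for $2h$ in the exponent. The remaining unit comes from the final bijection, which will evaluate a formula of size almost $m$ laid out on the integer grid. Put $e=(0,1)$.

**Definition 4.1** (board). *The board of a formula is a finite set of* sites *in $\mathbb Z^2$, each a* wire *or a* switch*. It is built recursively. A* full row *is a row of wires spanning the width of the board.*

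- *A leaf is a column of three sites: a wire, a switch, and a wire.*
- *For a conjunction, stack the boards of the children directly on top of each other with aligned left sides. Add a full row below and a full row above.*
- *For a disjunction, extend the boards of the children upwards by full rows to a common height. Put them side by side, separated by empty columns. Add a full row below and a full row above.*

*For $\Phi$ in Definition 3.2, let $\mathcal B$ be the board of the single disjunction $\alpha\vee\Phi_1\vee\dots\vee\Phi_M$, where $\alpha$ is a new leaf. The switch $z_0$ of $\alpha$ is called the* alarm*.* ∎

A binary formula with $s$ leaves has a board of width at most $2s-1$ and height at most $5s-2$. Hence $|\mathcal B|=O(Ms^2)$.

**Lemma 4.2** (a bottleneck matching evaluates a formula). *Let $D_G,D_F$ be sets of switches with $D_G\cap D_F\subseteq\{z_0\}$. Declare a leaf false exactly when its switch lies in $D_G\cup D_F$. For $z\in\mathcal B$, put*
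$$g(z)=\begin{cases}z-e,&z\in D_G,\\ z,&\text{otherwise,}\end{cases}\qquad f(z)=\begin{cases}z+e,&z\in D_F,\\ z,&\text{otherwise.}\end{cases}$$
*A permutation $\rho$ of $\mathcal B$ with $\|g(z)-f(\rho(z))\|_\infty\le1$ for all $z$ exists if and only if $z_0\notin D_G\cap D_F$ or $\Phi$ is true.* ∎

**Example 4.3** (one leaf). *If $\Phi$ is a leaf, $\mathcal B$ consists of the 12 grid points on the boundary of $[0,2]\times[0,4]$. Its switches are $z_0=(0,2)$ and $(2,2)$. If $z_0\in D_G\cap D_F$, then $g$ has an extra point at $(0,1)$ and $f$ has an extra point at $(0,3)$. Unit steps carry this surplus around the rectangle through $(2,2)$. If that switch is false, the route is cut and the bottleneck distance rises from 1 to 2.* ∎

The main obstacle is that Spoiler may pebble the board itself, where a matching along wires does not respect the edges of the graph. We therefore let an alarm be triggered only by a collision among $4h$ numbers modulo $4h-1$. Duplicator can avoid every collision unless Spoiler spends all $h$ pebbles on the formula game.

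**Theorem 4.4** (NBM simulates the formula game). *Fix $0<\delta<1/2$. Any formula game can be converted into Euclidean graphs $G,F$ on $m=O(h^7(Q^t+Ms^2Q))$ vertices such that*
$$\mathrm{NBM}_h(G,F)\le1+\delta\ \text{ if Duplicator wins},\qquad \mathrm{NBM}_h(G,F)\ge2-\delta\ \text{ if Spoiler wins}.$$
*The conversion takes time $m^2(h\log m)^{O(1)}$, and the coordinates are rationals of $O(\log m)$ bits. Either of the following forms can be required.*

*(a) $G,F$ are drawings in $\mathbb R^2$ of one connected bipartite graph, with corresponding vertices at most 2 apart. The bounds hold in every ambient space $\mathbb R^n\supseteq\mathbb R^2$ with $n\ge h$.*

*(b) $G,F$ are point clouds (graphs without edges) in dimension $3h(t+4)+3$. The bounds also hold in all higher dimensions.* ∎

The graphs in (a) have diameter greater than $m$, so they are near-duplicates with a known correspondence of vertices. A *$c$-approximation* of $\mathrm{NBM}_h$ is any number between $\mathrm{NBM}_h$ and $c\cdot\mathrm{NBM}_h$.

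**Theorem 4.5** (the exponent is $2h+1$). *Fix $h\ge1$, $0<\varepsilon<1$, and $1\le c<2$.*

*(a) For every fixed $n\ge h$, a bounded-error randomized algorithm computes $\mathrm{NBM}_h$ in $O(m^{2h+1+\varepsilon})$ operations on real numbers.*

*(b) Let $n\ge\max\{h,2\}$ be fixed. Under SETH, no algorithm finds a $c$-approximation of $\mathrm{NBM}_h$ in time $O(m^{2h+1-\varepsilon})$, even for the graphs of Theorem 4.4(a).*

*(c) Under SETH, the same lower bound holds for point clouds in every fixed dimension $n\ge n_0$, where $n_0=O(h^2/\varepsilon)$.* ∎

The proof gives more than a contradiction with SETH. An algorithm violating (b) or (c) would decide satisfiability of arbitrary formulas over $\wedge,\vee,\neg$ with $N$ variables and size $\ell$ in time $2^{(1-\gamma)N}\ell^{O(1)}$ for some $\gamma>0$. The bounds also hold if both invariants are supplied with the input, since they take only $O(m^{h+1})$ time to construct.

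Table 1: Exponents of $m$ in a fixed dimension $n\ge\max\{h,2\}$.

| order | $h=1$ | $h=2$ | $h=3$ | any $h$ |
|---|---|---|---|---|
| testing equality of NCDs, upper bound | 2 | 3 | 4 | $h+1$ |
| NBM, upper bound in [NCD] | 3.5 | 5.5 | 7.5 | $2h+1.5$ |
| NBM, optimal under SETH | **3** | **5** | **7** | $\mathbf{2h+1}$ |

**Theorem 4.6** (variable dimension). *Let $n\ge3$ be part of the input, and consider graphs with rational vertices in the coordinate plane $\mathbb R^2\subset\mathbb R^n$. For every fixed $1\le c<2$, finding a $c$-approximation of $\mathrm{NBM}_n$ is PSPACE-hard. Deciding whether $\mathrm{NBM}_n$ is at most a given rational number is PSPACE-complete for these graphs.* ∎

Rigid equivalence of these graphs in $\mathbb R^n$ is the same as isometry in the plane. It can be tested in polynomial time by trying all images of two fixed vertices.

Appendix A proves Lemma 4.2, Appendix B proves Theorem 4.4, and Appendix C proves Theorems 4.5 and 4.6.

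## 5 LIMITATIONS AND SIGNIFICANCE

The lower bounds are conditional and concern the worst case. The hard graphs have large degrees, crossing edges, and tight clusters of vertices, so faster algorithms for molecular graphs remain possible. The lower bounds do not cover $n=1$, approximation factors of 2 or more, point clouds at the complete order $h=n$, or the Earth Mover's version of the nested metric. They also do not exclude faster Lipschitz metrics of a different design.

For NBM itself, the time in [NCD] can be reduced by a factor of about $\sqrt m$ and, under SETH, by no further power of $m$. In particular, the metric on the complete invariant in $\mathbb R^3$ has exponent 7. A metric with a smaller exponent must therefore differ substantially from NBM: even after rescaling, it cannot approximate NBM within any constant factor below 2.

## REFERENCES

[NCD] *Complete and Lipschitz continuous invariants of graphs under geometric isomorphism in $\mathbb R^n$.* Anonymous manuscript.

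A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. STOC, 2016. arXiv:1511.06022.

S. Cabello, S.-W. Cheng, O. Cheong, C. Knauer. Geometric matching and bottleneck problems. arXiv:2310.02637, 2023.

J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

A. Efrat, A. Itai, M. Katz. Geometry helps in bottleneck matching and related problems. *Algorithmica* 31, 2001.

M. Grohe. Equivalence in finite-variable logics is complete for polynomial time. *Combinatorica* 19, 1999.

L. Hella. Logical hierarchies in PTIME. *Information and Computation* 129, 1996.

J. Hopcroft, R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Computing* 2, 1973.

R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Computer and System Sciences* 62, 2001.

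V. Kurlin. Complete invariants of atomic clouds under rigid motion with Lipschitz continuous metrics in a polynomial time. *MATCH* 97, 379–428, 2027.

V. Kurlin, S. Majhi, C. Wenk. Approximating the geometric graph distance: a metric relaxation, an approximation scheme, and hardness. arXiv:2612.02301, 2026.

*Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems.* arXiv:2612.37711, 2026.

A. Lubiw. Some NP-complete problems similar to graph isomorphism. *SIAM J. Computing* 10, 1981.

OpenAI. Variable-dimension Weisfeiler–Leman equivalence on general and subcubic graphs. Preprint, github.com/openai/math, 2026.

E. Pezzoli. Computational complexity of Ehrenfeucht–Fraïssé games on finite structures. CSL, 1998.

P. Pudlák. Proofs as games. *American Mathematical Monthly* 107, 2000.

C. Shannon. A symbolic analysis of relay and switching circuits. *Transactions of the AIEE* 57, 1938.

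L. Stockmeyer, A. Meyer. Word problems requiring exponential time. STOC, 1973.

D. Widdowson, V. Kurlin. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. CVPR, 2023.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 2005.

## A BOARDS AND THEIR BOTTLENECK MATCHINGS

Two sites are *neighbors* if their $L_\infty$ distance is 1. By construction, $z-e$ and $z+e$ are wires for every switch $z$.

**Lemma A.1** (paths and cuts). *Assign truth values to the leaves of a formula.*

*(a) If the formula is true, its board contains a path of unit steps from the bottom row to the top row that avoids all false switches.*

*(b) If the formula is false, its board has a partition $L\sqcup C\sqcup U$ with the following properties. The bottom row is in $L$, the top row is in $U$, and no site of $L$ has a neighbor in $U$. Every $z\in C$ is a false switch with $z-e\in L$ and $z+e\in U$.*

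***Proof of Lemma A.1.*** Use induction on the formula. Both claims are clear for a leaf.

For a true disjunction, extend the path of a true child vertically. For a true conjunction, join the paths of the children along their full rows and their aligned left sides, and extend the result to the two new rows.

For a false conjunction, keep the partition of one false child. Put everything below this child in $L$ and everything above it in $U$.

For a false disjunction, unite the partitions of all children, which are separated by empty columns. Put the new bottom row in $L$ and all other new sites in $U$. Within each child, the former touches only the bottom row and the latter touch only the top row. □

***Proof of Lemma 4.2.*** If $z_0\notin D_G\cap D_F$, the identity permutation works. So assume $z_0\in D_G\cap D_F$. The column of $z_0$ joins the bottom and top rows of $\mathcal B$ and contains no other switch.

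Suppose $\Phi$ is true. Take a path from Lemma A.1(a) through a true subformula $\Phi_i$. Close it along the bottom row, the top row, and the column of $z_0$. This gives a simple cycle of unit steps
$$z_0,\quad z_1=z_0-e,\quad z_2,\ \dots,\quad z_j=z_0+e,$$
in which only $z_0$ belongs to $D_G\cup D_F$. Let $\rho$ advance this cycle by one step and fix all other sites. Then $g(z_0)=f(z_1)$ and $g(z_j)=f(z_0)$, and all other matched points are at most 1 apart.

Suppose $\Phi$ is false and a suitable $\rho$ exists. Since $\alpha$ is also false, Lemma A.1(b) partitions $\mathcal B$. The column of $z_0$ must meet $C$, so $z_0\in C$. Put $H=L\cup(C\cap D_G)$.

We have $g(H)\subseteq L$. For $z\in C\cap D_G$, this is part of Lemma A.1(b). For $z\in L\cap D_G$, the site $z-e$ is a wire with a neighbor in $L$, so it lies in neither $C$ nor $U$. All other sites of $H$ are fixed by $g$.

Hence every $z\in\rho(H)$ has $f(z)\in L\cup C$. If $z\notin D_F$, then $z\in L\cup(C-D_F)$. If $z\in D_F$, the wire $f(z)=z+e$ lies in $L$. This excludes both $z\in U$ and $z\in C$, so $z\in L$. Since $C\subseteq D_G\cup D_F$, we get
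$$\rho(H)\subseteq L\cup(C-D_F)=H-\{z_0\},$$
which contradicts the injectivity of $\rho$. □

## B SIMULATING THE FORMULA GAME BY EUCLIDEAN GRAPHS

Put $k=4h-1$, which is odd and at least 3. Each index $i\in\{1,\dots,h\}$ has its own $t+4$ *variables*: $t$ *digits* with values in $\mathbb Z_Q$ and four *keys* with values in $\mathbb Z_k$.

**Definition B.1** (cells). *A* cell *has a set of variables and one vertex for each assignment of values to them. A cell without variables has one vertex. Different cells have disjoint vertex sets. The common vertex set of $G$ and $F$ consists of the following cells.*

1. *For each $i$, the* layer *$S_i$ has all $t+4$ variables of index $i$. Its vertices are called* selectors*.*

2. *Take a copy of $\mathcal B$ for every pair of distinct keys $\kappa,\kappa'$ and every two assignments $a,b$ to this pair such that*
$$b_\kappa-a_\kappa=b_{\kappa'}-a_{\kappa'}.\tag{1}$$
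*Every site of every copy carries a cell, whose vertices are called* probes*.*
   - *A wire has no variables.*
   - *The switch of a leaf $x_{ij}\in P$ has the $j$-th digit of index $i$ as its only variable. Its probes with values outside $P$ are* lowered*.*
   - *The switch of a leaf $y_{ij}\in P$ has that same variable. Its probes with values outside $P$ are* raised*.*
   - *The alarm has the variables $\kappa,\kappa'$. Its probe $a$ is* lowered *and its probe $b$ is* raised*.*

3. *One further cell without variables consists of the* anchor*.* ∎

There are $O(h^2k^3)$ copies of $\mathcal B$, and each has at most $Q|\mathcal B|+k^2$ probes. The layers have $hk^4Q^t$ vertices in total. So $m=O(h^7(Q^t+Ms^2Q))$.

Place the copies side by side in $[0,2m]\times[0,m]$, separated by empty columns. For a probe $v$ at a site $z$, put $g(v)=z-e$ if $v$ is lowered, and $g(v)=z$ otherwise. Put $f(v)=z+e$ if $v$ is raised, and $f(v)=z$ otherwise. Write $g=(g_1,g_2)$ and $f=(f_1,f_2)$. For a selector $u\in S_i$, put $g_1(u)=f_1(u)=-3i$.

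We use the following terms.

- Two vertices *agree* if their values coincide on all common variables.
- A *move* $v\to v'$ is a pair of vertices in the same cell, taken in $G$ and $F$ respectively. Its *shift* is the assignment $v'-v$.
- Two moves are *coherent* if their shifts coincide on all common variables.
- A move is *safe* unless it is the move $a\to b$ in an alarm.

Only alarms have both lowered and raised probes. So every safe move of a probe satisfies $f(v')-g(v)\in\{0,e\}$.

Write $\Delta_0(v;v')=\big||v-O(G)|-|v'-O(F)|\big|$ and $\Delta(u,v;u',v')=|d_G(u,v)-d_F(u',v')|$.

**Lemma B.2** (geometric realization). *The cells can be realized in either form of Theorem 4.4 with the following properties.*

*(G1) If neither $v$ nor $v'$ is the anchor, then $\Delta_0(v;v')$ is within $\delta$ of $|g_1(v)-f_1(v')|$. If both are the anchor, then $\Delta_0\le\delta$. If exactly one is, then $\Delta_0\ge2$.*

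*(G2) Any coherent safe moves $u\to u'$ and $v\to v'$ satisfy $\Delta(u,v;u',v')\le1+\delta$.*

*(G3) Let $u,u'$ be selectors of one layer, and let $v,v'$ be probes. Then $\Delta(u,v;u',v')$ is within $\delta$ of $|g_2(v)-f_2(v')|$ in each of these two cases:*

- *$v$ agrees with $u$, and $v'$ agrees with $u'$;*
- *$v,v'$ lie in one cell, and $v'_\kappa-u'_\kappa=\pm(v_\kappa-u_\kappa)$ for every variable $\kappa$ shared by this cell and the layer.*

*If $v$ agrees with $u$ but $v'$ does not agree with $u'$, then $\Delta(u,v;u',v')\ge2$.*

*(G4) The strength term is always at most $\delta$.*

***Proof of Lemma B.2.*** Let $R$ be a sufficiently large absolute power of $\lceil m/\delta\rceil$. Write $\approx$ for equality up to $m^{O(1)}/R$ with absolute constants. A bounded number of such errors adds up to less than $\delta$.

**(a) Graphs in a plane.** Put each probe $v$ at $g(v)$ in $G$ and at $f(v)$ in $F$. In both graphs, put the selectors of $S_i$ at $(-3i,-R)$ and the anchor at $(-mR^3,0)$. To separate coincident vertices, add $j/(mR)$ to the first coordinate of the $j$-th vertex in both graphs. This changes all distances by $O(1/R)$.

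Join a selector to a non-selector exactly when they agree. The graph is bipartite. It is connected because the anchor agrees with all selectors and each probe agrees with some selector. Corresponding vertices of $G$ and $F$ are at most 2 apart.

Both centers have the same first coordinate $-R^3+o$, where $o=O(m)$. The second coordinates of all vertices and centers are $O(R)$. So a non-anchor vertex $v$ is at distance $\approx R^3-o+g_1(v)$ from $O(G)$, and likewise in $F$. The anchor is at distance $\approx(m-1)R^3+o$ from either center. This proves (G1).

Coherent moves preserve agreement, and hence preserve the sign of the distance. Under safe moves, each endpoint is displaced by $0$ or $e$, up to $O(1/R)$. This proves (G2).

The distance from any selector to a probe $v$ is $\approx R+g_2(v)$ in $G$ and $\approx R+f_2(v)$ in $F$. Its sign records agreement. In the two listed cases of (G3) the signs are equal, and in the last case they are opposite. This proves (G3).

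If $h<n$, there is no strength term. If $h=n\ge3$, all determinants vanish. Let $h=n=2$, and consider a triangle on the center and two vertices. It lies in a horizontal strip of height $O(R)$, and its longest side has length $l\ge R^3/2$. Its area is $O(lR)$ and its half-perimeter is at least $l$. So its strength is $O(R^2/l)=O(1/R)$, which proves (G4).

**(b) Point clouds.** Keep the two coordinates above and delete all edges. Append to each vertex $v$ a vector $\psi(v)\in\mathbb R^{3h(t+4)+1}$, which is the same in $G$ and $F$ and is defined as follows.

Put $r=m^2\sqrt R$. Each variable $\kappa$, with modulus $Q_\kappa\in\{Q,k\}$, has its own copy of $\mathbb R^3$. If $\kappa$ is a variable of $v$, this component of $\psi(v)$ is
$$r\Big(\cos\frac{2\pi v_\kappa}{Q_\kappa},\ \sin\frac{2\pi v_\kappa}{Q_\kappa},\ \pm1\Big),$$
with $+1$ for selectors and $-1$ for probes. Otherwise the component is zero. The last coordinate is $r\sqrt{4-2j}$ for a probe with $j\le2$ variables, and is zero for all other vertices. Rounding the new coordinates to multiples of $1/R$ makes them rational and affects distances only within $\approx$.

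Since $|\psi(v)|\le R$, the proof of (G1) still applies. Coherent moves preserve $|\psi(u)-\psi(v)|$, because this length depends only on the two cells and the differences $u_\kappa-v_\kappa$ on common variables. So (G2) follows from the estimate for lengths in the plane. Property (G4) holds because $n>h$.

For a selector $u$ and a probe $v$, sum over their common variables to define
$$\chi(u,v)=\sum_\kappa\Big(1-\cos\frac{2\pi(u_\kappa-v_\kappa)}{Q_\kappa}\Big).$$
We have $|\psi(u)|^2=2(t+4)r^2$, $|\psi(v)|^2=4r^2$, and $\psi(u)\cdot\psi(v)=-r^2\chi(u,v)$. Hence the distance between $u$ and $v$ in $G$ is
$$\sqrt{R^2+2Rg_2(v)+O(m^2)+2m^4R\,(t+6+\chi(u,v))}\ \approx\ R+g_2(v)+m^4(t+6+\chi(u,v)).$$
The same formula holds in $F$ with $f_2$. In the two listed cases of (G3), $\chi(u,v)=\chi(u',v')$. In the last case, $\chi(u,v)=0$ and $\chi(u',v')\ge8/m^2$, because $2\le Q_\kappa\le m$. Then $\Delta\ge8m^2-m-\delta\ge2$. □

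Suppose one pair of selectors $u_i\to u_i'$ has been pebbled in each layer. The selectors $u_i$ together form an assignment $\xi$ to all variables, and the $u_i'$ form an assignment $\xi'$. Let $x$ and $y$ be their respective digits.

At each site $z$, exactly one probe $v_z$ agrees with all $u_i$, and exactly one probe $v_z'$ agrees with all $u_i'$. Call these probes *active* in $G$ and in $F$, respectively. In any copy of $\mathcal B$, put
$$D_G=\{z:v_z\text{ is lowered}\},\qquad D_F=\{z:v_z'\text{ is raised}\}.\tag{2}$$
These sets satisfy the hypothesis of Lemma 4.2. They give each leaf of $\Phi$ its truth value at $(x,y)$. The points $g(z),f(z)$ of that lemma are $g(v_z),f(v_z')$.

**Lemma B.3** (Spoiler's strategy). *If Spoiler wins the formula game, then $\mathrm{NBM}_h(G,F)\ge2-\delta$.*

***Proof of Lemma B.3.*** If any offered bijection contains a pair with $\Delta_0\ge2-\delta$, Spoiler can enforce that cost. Assume this never happens. By (G1), every offered bijection then preserves each layer and sends probes to probes.

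Spoiler follows his winning strategy for the formula game. Suppose it names the unused index $i$. Duplicator's current bijection permutes $S_i=\mathbb Z_Q^t\times\mathbb Z_k^4$. Forgetting the keys turns this permutation into a $k^4$-regular bipartite multigraph on two copies of $\mathbb Z_Q^t$. By Hall's theorem, the multigraph contains a perfect matching $\pi$.

Let $x_i$ be the strategy's answer to $\pi$. Spoiler pebbles a pair $u_i\to u_i'$ of the bijection whose digits are $x_i$ and $\pi(x_i)$. After $h$ rounds, $\Phi(x,y)$ is false.

There are $4h$ keys but only $4h-1$ possible values of $\xi_\kappa'-\xi_\kappa$. So two keys have the same shift. The restrictions $a,b$ of $\xi,\xi'$ to these keys satisfy (1). In the corresponding copy of $\mathcal B$, the alarm belongs to both sets in (2).

Suppose the final bijection costs less than $2-\delta$. By (G3), it sends every active probe $v_z$ of this copy to an active probe $v'$ of $F$. By (G1) and (G3), the integer $\|g(v_z)-f(v')\|_\infty$ is less than 2, so it is at most 1. The point $f(v')$ is a site of the copy containing $v'$, and different copies are at least 2 apart. So $v'$ lies in the same copy as $v_z$. We obtain a permutation of $\mathcal B$ forbidden by Lemma 4.2. □

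**Lemma B.4** (Duplicator's strategy). *If Duplicator wins the formula game, then $\mathrm{NBM}_h(G,F)\le1+\delta$.*

***Proof of Lemma B.4.*** Call a position *regular* if all pebbles are on selectors of different layers. Duplicator maintains three conditions.

1. The pebbled pairs are pairwise coherent safe moves. Their shifts therefore combine into one assignment $\theta$, defined on the variables of the pebbled cells.
2. The values of $\theta$ on keys are distinct, except in a regular position with $h$ pebbles.
3. In a regular position, the digits of the pebbled pairs form a play of the formula game that follows her winning strategy.

**The first $h$ rounds.** Duplicator treats each cell separately. She extends $\theta$ to the variables of that cell, keeping all key values distinct, and translates the cell by this extension. The extensions for different cells need not be compatible with each other.

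At most $h$ cells are involved in one extension, counting the pebbled ones. Unless they are $h$ different layers, they have at most $4(h-1)+2<k$ keys, so distinct values are available. The only exception is the last unused layer in a regular position with $h-1$ pebbles. There she chooses the key values arbitrarily.

She makes one change in a regular position. On each unused layer $S_i$, she maps the digits by the permutation that her winning strategy gives in answer to the index $i$. These digits are not yet in the domain of $\theta$.

The resulting bijection sends each pebbled vertex to its partner, so it restricts to the unpebbled vertices. Each of its pairs is a move coherent with all pebbled pairs. Each move is safe, because the two keys of an alarm receive different shifts, while $a\to b$ has equal shifts by (1). So conditions 1–3 survive any choice of Spoiler.

After $h$ rounds, (G1), (G2), and (G4) bound the first and third terms of Definition 3.1 by $1+\delta$. It remains to choose the final bijection.

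**The final position is not regular.** The values of $\theta$ on keys are still distinct. For each cell, extend $\theta$ to its variables and translate the cell. For an alarm, choose the extension so that its two keys have different values. This is possible by condition 2 and $k\ge2$. Every resulting move is safe and coherent with each pebbled pair. By (G1) and (G2), the cost is at most $1+\delta$.

**The final position is regular.** Now $\theta=\xi'-\xi$, and $\Phi(x,y)$ is true by condition 3. Duplicator matches three groups of vertices separately.

*Selectors and the anchor.* Translate each layer by $\theta$ and fix the anchor. By (G1) and (G2), these pairs cost at most $1+\delta$.

*Active probes.* In each copy of $\mathcal B$, Lemma 4.2 applied to (2) gives a permutation $\rho$. Send $v_z$ to $v'_{\rho(z)}$. By (G1) and the first case of (G3), these pairs cost at most $1+\delta$.

*Inactive probes.* In the cell at a site $z$, both maps
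$$v\mapsto v_z'+(v-v_z)\qquad\text{and}\qquad v\mapsto v_z'-(v-v_z)$$
send the inactive probes of $G$ bijectively to those of $F$. If the cell is an alarm and $a\ne v_z$, the two images of $a$ differ because $k$ is odd. In this case, choose a map that does not send $a$ to $b$. In all other cases, choose either map. All resulting moves are safe. By (G1) and the second case of (G3), they cost at most $1+\delta$. □

***Proof of Theorem 4.4.*** Lemma B.2 constructs both forms, and Lemmas B.3 and B.4 give the two bounds. For fixed $\delta$, we have $R=m^{O(1)}$, so all coordinates have $O(\log m)$ bits. Since $t\le\log_2m$, the coordinates and adjacency matrices can be written in time $m^2(h\log m)^{O(1)}$. □

## C PROOFS OF THE COMPLEXITY BOUNDS

***Proof of Theorem 4.5(a).*** There are at most $m^{2h}$ pairs of sequences $A,B$ of length $h$. For each pair, the middle term of Definition 3.1 is an $L_\infty$ bottleneck distance between two collections of $m-h$ points in $\mathbb R^{h+1}$. The algorithm of Cabello et al. quoted in Section 2 finds it in time $O(m^{1+\varepsilon/2})$. Taking the majority of $O(\log m)$ repetitions makes all these answers simultaneously correct with probability at least $2/3$. The other two terms take constant time.

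At the lengths below $h$, there are $O(m^{2h-2})$ pairs of sequences. Each requires a bottleneck matching in a complete bipartite graph with known weights. Binary search with the algorithm of Hopcroft & Karp (1973) takes time $O(m^{2.5}\log m)$ per pair. The total is $O(m^{2h+1+\varepsilon})$. □

For the lower bounds, fix $0<\delta<1/2$ with $c(1+\delta)<2-\delta$. By Theorem 4.4, a $c$-approximation of $\mathrm{NBM}_h$ then identifies the winner of a formula game.

***Proof of Theorem 4.5(b,c).*** Let $\varphi$ be a formula of size $\ell$ with $N\le\ell$ variables, with all negations pushed to the leaves. Adding a constant number of dummy variables, assume $N=(2h+1)w$. Split the variables into groups $X_1,Y_1,\dots,X_h,Y_h,Z$ of $w$ bits each.

Each block of the formula game is a string of $w+1$ bits, consisting of a *flag* followed by a $w$-bit *payload*.

- For (b), take $Q=2$ and $t=w+1$.
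- For (c), take $t=\lceil(4h+2)/\varepsilon\rceil$, choose the padding so that $t$ divides $w+1$, and take $Q=2^{(w+1)/t}$.

In both cases each bit belongs to one digit. So any literal on a bit, and any Boolean constant, is a valid leaf.

Let $E_y$ consist of all strings with flag 0, and let $E_x=E_y\cup\{10\cdots0\}$. Then $|E_x|+|E_y|=Q^t+1$. Writing $\bar x_i,\bar y_i$ for the payloads, define
$$\Phi=\bigvee_{i=1}^h[x_i\notin E_x]\ \vee\ \bigvee_{i=1}^h[y_i\notin E_y]\ \vee\bigvee_{Z\in\{0,1\}^w}\varphi(\bar x_1,\bar y_1,\dots,\bar x_h,\bar y_h,Z).$$
The condition $x_i\notin E_x$ says that the flag and at least one payload bit equal 1. So $M=2^w+2h$ and $s=O(\ell)$.

Suppose $\varphi$ is unsatisfiable. By Example 3.3, Spoiler can choose $(x_i,y_i)\in E_x\times E_y$ in every round, which makes $\Phi$ false.

Suppose $\varphi$ has a satisfying assignment $(X_1^*,Y_1^*,\dots,X_h^*,Y_h^*,Z^*)$. Duplicator answers the index $i$ by a permutation from Example 3.3 whose only pair in $E_x\times E_y$ is $(0X_i^*,0Y_i^*)$. If Spoiler ever chooses another pair, one of the first $2h$ disjuncts is true. Otherwise the disjunct for $Z^*$ is true. So Duplicator wins exactly when $\varphi$ is satisfiable.

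Theorem 4.4 gives instances with $m=O(2^wQ\ell^2)$. Their construction time is dominated by $m^{2h+1-\varepsilon}$, because $2h+1-\varepsilon>2$. Suppose a $c$-approximation can be found in time $O(m^{2h+1-\varepsilon})$.

In case (b), we decide satisfiability in time $2^{w(2h+1-\varepsilon)}\ell^{O(1)}$.

In case (c), the clouds lie in dimension $n_0=3h(t+4)+3=O(h^2/\varepsilon)$. By the choice of $t$, we decide satisfiability in time
$$2^{w(1+1/t)(2h+1-\varepsilon)}\ell^{O(1)}\le2^{w(2h+1-\varepsilon/2)}\ell^{O(1)}.$$

Both times are at most $2^{(1-\gamma)N}\ell^{O(1)}$ for $\gamma=\varepsilon/(4h+2)$. A CNF of any fixed width without repeated clauses has size polynomial in $N$, so this contradicts SETH. □

***Proof of Theorem 4.6.*** Deciding the truth of
$$\forall X_1\exists Y_1\cdots\forall X_h\exists Y_h\ \varphi(X,Y)$$
for single bits $X_i,Y_i$ is PSPACE-complete (Stockmeyer & Meyer, 1973). We may assume $h\ge3$. Spoiler chooses the order of indices in a formula game, so we make every order other than $1,\dots,h$ losing for him.

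Take $Q=2$ and $t=4$. From the blocks $x_i,y_i$, read the bits
$$X_i=x_{i1},\qquad T_i=x_{i2},\qquad Y_i=x_{i3}\oplus y_{i3},\qquad T_i'=x_{i4}\oplus y_{i4}.$$
Define
$$\Phi=\varphi(X,Y)\vee\bigvee_{i=1}^{h-1}[T_i'=T_{i+1}].$$
Each literal of $\varphi$ and each equality depends on at most three digits, so $\Phi$ has polynomial size.

Suppose the quantified formula is false. Spoiler names the indices in increasing order and chooses each $X_i$ by a winning strategy of the universal player. He also sets $T_i=T_{i-1}'\oplus1$ for $i>1$. Then $\Phi$ is false, whichever permutations Duplicator offers.

Suppose the quantified formula is true. Duplicator can prescribe $Y_i$ and $T_i'$ as arbitrary functions of $X_i$ and the earlier rounds, because
$$x_i\mapsto(x_{i1},\ x_{i2},\ x_{i3}\oplus Y_i,\ x_{i4}\oplus T_i')$$
is then a permutation. While the indices arrive in the order $1,2,\dots$, she chooses $Y_i$ by a winning strategy of the existential player. Whenever an index $i$ arrives after $i+1$, she sets $T_i'=T_{i+1}$. Every order other than $1,\dots,h$ has such an index $i$. So she wins in all cases.

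Theorem 4.4(a) with $n=h$ converts this game into two graphs in polynomial time. This proves the hardness of $c$-approximation, and also of deciding whether $\mathrm{NBM}_n\le3/2$.

For membership in PSPACE, note that the strength term vanishes for graphs in a plane of $\mathbb R^n$ with $n\ge3$. The graph game has polynomially many moves, each of polynomial length. Every discrepancy has the form $|\sqrt p\pm\sqrt q|$ with rational $p,q$, and can be compared with a rational threshold in polynomial time by squaring. A depth-first evaluation of the game therefore uses polynomial space. □
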